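# When the Variance Survives: Sharp Dimension Limits for Uniform Root-$n$ Inference on Mean Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known central limit theorems for means of data envelopment analysis (DEA) and free disposal hull (FDH) scores have rate $\sqrt n$ only when the number of inputs plus outputs is at most 4 (variable returns to scale), 5 (constant returns) or 3 (free disposability alone). This paper constructs an estimator of mean efficiency that raises these limits to 9, 10 and 7, with the same asymptotic variance as if the frontier were known. No extra smoothness is used. The frontier has three continuous derivatives in the first two models and two in the third, and the density is Lipschitz and positive at the frontier. The support is unknown and compact, and is either convex or a regular part of a convex set cut off by the frontier. Under constant returns, these conditions apply to the data divided by one output. The new limits are exact for limit theorems that hold uniformly over bounded classes of such distributions. In larger dimensions, central limit theorems are obtained at rates polynomially faster than those previously available.

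## 1 Introduction

Studies of productive efficiency commonly report an average of DEA or FDH scores. Every score is too optimistic, and averaging does not remove this error. Kneip, Simar and Wilson (2015), henceforth KSW, showed that the bias has order $n^{-\kappa}$, where $\kappa$ decreases with the number $p+q$ of inputs and outputs. They removed its leading term by a generalized jackknife. This gives a root-$n$ central limit theorem in a few small dimensions, and one at rate $n^{\kappa}$ in the others.

Their theory has been carried over to hypothesis tests (Kneip et al., 2016) and to aggregate efficiency (Simar and Zelenyuk, 2018). Its finite-sample accuracy has been improved by Simar and Zelenyuk (2020) and Nguyen et al. (2022); see also Simar et al. (2024). These developments retain the rates and dimension limits of KSW. They leave open whether the limits come from the estimators or from the problem itself.

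This paper locates the limits of the problem. The table gives the results for variable returns to scale (VRS), constant returns to scale (CRS) and free disposability alone (FDH). The last two columns show the exponent of the rate outside the root-$n$ range.

| Model | Root-$n$, KSW | Root-$n$, here | Exponent, KSW | Exponent, here |
|---|---|---|---|---|
| VRS | $p+q\le4$ | $p+q\le9$ | $\frac{2}{p+q+1}$ | $\frac{11}{2(p+q+2)}$ |
| CRS | $p+q\le5$ | $p+q\le10$ | $\frac{2}{p+q}$ | $\frac{11}{2(p+q+1)}$ |
| FDH | $p+q\le3$ | $p+q\le7$ | $\frac{1}{p+q}$ | $\frac{4}{p+q+1}$ |

Outside the new root-$n$ ranges, no estimator obeys the known-frontier limit theorem uniformly over all the classes defined in Section 2. From $p+q=11$, $12$ and $8$ on, respectively, every estimator even fails to be root-$n$ consistent at some fixed distribution.

The support is assumed compact throughout. Under VRS this is the only addition to the assumptions of KSW. Under CRS the assumptions are placed on normalized data. In the FDH model there is also a condition on the shape of the support.

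The estimator uses local polynomial envelopment scores in place of DEA or FDH scores, and it draws on several known ideas.

- Polynomial envelopment is studied by Hall et al. (1998) and Jirak et al. (2014).
- Counting fresh observations outside a preliminary boundary is the method of Gayraud (1997), who combines it with a density estimate, and of Arias-Castro et al. (2016). Reiß and Selk (2017) give unbiased estimators of boundary functionals when the intensity is known.
- Estimating higher-order terms by multilinear statistics follows Birgé and Massart (1995) and Robins et al. (2008).
- Exchanging the roles of subsamples follows Schick (1986).
- The lower bound uses correlated perturbations of two nuisance functions, as in Robins et al. (2009).

The difficulties specific to the present problem are that the density must be estimated from one side of an unknown frontier, that the rest of the boundary of the support is also unknown, and that perturbations of the frontier move the support.

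Section 2 sets out the model. Section 3 defines the scores and an estimate of their bias, and bounds the moments of this estimate. Section 4 contains the limit theorems and their converse, and Section 5 treats second-stage regressions. The longer proofs are in Section 6, and Section 7 concludes.

## 2 Technical Efficiency and the Statistical Model

Let $\Psi\subset\mathbb R_+^{p+q}$ be a closed production set with freely disposable inputs $x$ and outputs $y$. The Farrell input efficiency is
$$\theta(x,y)=\inf\{\theta>0:(\theta x,y)\in\Psi\}.$$
We observe $n$ independent pairs $(X_i,Y_i)$ with law $P$ and support $\mathcal D\subset\Psi$. Write $\mu_\theta$ and $\sigma_\theta^2$ for the mean and variance of $\theta(X,Y)$.

Let $d=p+q$. Under CRS, first divide each observation by its first output, assumed positive, and delete that output, as in the proof of Theorem 3.2 of KSW. This leaves the efficiencies unchanged. Everything below then refers to the normalized data, and $d=p+q-1$. We suppose $d\ge2$ and put $m=d-1$.

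It is convenient to use the coordinates
$$r=x^1+\dots+x^p,\qquad z=(x^1/r,\dots,x^{p-1}/r,\,y)\in\mathbb R^m.$$
A point is written $\xi=(z,r)$ and an observation $\xi_i=(Z_i,R_i)$. Let $\mathcal Z$ be the set of values of $z$ on $\mathcal D$. Convexity and balls refer to the original coordinates, while cubes and densities refer to $(z,r)$. The change of coordinates is smooth and bi-Lipschitz near $\mathcal D$ under the first assumption below. Distances in $\mathbb R^m$ use the maximum norm.

Set $\beta=3$ in the VRS and CRS models, and $\beta=2$ in the FDH model. Let $M\ge1$.

**Assumption 2.1.** *$\mathcal D$ is a compact subset of $\{|z|\le M,\ 1/M\le r\le M\}$. On $\mathcal D$ we have $\theta=g(z)/r$, where $g\in C^\beta(\mathbb R^m)$ has all derivatives of orders $0,\dots,\beta$ bounded by $M$. Moreover $(z,g(z))\in\mathcal D$ for all $z\in\mathcal Z$.*

**Assumption 2.2.** *The density of $\xi_i$ is $f1_{\mathcal D}$, where $f:\mathbb R^d\to[0,M]$ is $M$-Lipschitz and $f(z,g(z))\ge1/M$ for $z\in\mathcal Z$.*

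**Assumption 2.3.** *(i) $\mathcal D=\{\xi\in\operatorname{conv}\mathcal D:r\ge g(z)\}$. (ii) For $0<s\le1$, every ball of radius $s$ centered in $\mathcal D$ contains a ball of radius $s/M$ that lies in $\mathcal D$. (iii) For $0<s\le1$, the $s$-neighborhood of $\partial\mathcal D$ has volume at most $Ms$.*

Denote the resulting class by $\mathcal P_\beta(M)$. The estimator will not use $M$.

For a convex body $\mathcal D$, Assumption 2.3 holds automatically when $M$ is large. Hence a compactly supported law satisfying Assumptions 3.1–3.4 of KSW belongs to some $\mathcal P_3(M)$. Here smoothness on $\mathcal D$ means, as usual, smooth extendability to a neighborhood. The function $g$ is then obtained from the equation $\theta=1$ by the implicit function theorem and a partition of unity. In the same way, a compactly supported law satisfying the FDH assumptions of KSW and Assumption 2.3 belongs to some $\mathcal P_2(M)$.

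## 3 Asymptotic moments of an estimator of the bias

Put $D=\max\{d,2\beta+3\}$ and define
$$h=n^{-1/(D-1+\beta)},\quad \epsilon=n^{-1/(D+2)},\quad K=\lceil\log n\rceil,\quad\delta=h^\beta K^{d+4},\quad\iota=\frac1{20D}.$$
An exponent $\alpha$, two widths $H,\ell$ and two depths $\tau_0,\tau_1$ are chosen as follows.

| | $\alpha$ | $H$ | $\ell$ | $\tau_1$ | $\tau_0$ |
|---|---|---|---|---|---|
| $\beta=3$ | $11/2$ | $h^{5/4+\iota}$ | $h^{11/8+\iota}$ | $h^{7/4+\iota}$ | $h^{5/2+\iota}$ |
| $\beta=2$ | $4$ | $h^{8/7+\iota}$ | $h^{4/3+\iota}$ | $h^{12/7+\iota}$ | $h^{2+\iota}$ |

Round $h,H,\ell$ down to powers of 2. Then
$$\delta H/h\ll\tau_0\ll\tau_1\ll\ell\ll H\ll h\le\epsilon,\qquad\delta\ll\ell,\tag{3.1}$$
where $\ll$ means that the ratio tends to zero polynomially in $n$.

An *$s$-cube* is a cell of the grid $s\mathbb Z^m$, and $Q_s(z)$ is the one containing $z$. "Polynomial" means a polynomial in $z$ of degree less than $\beta$. For an $s$-cube $Q$, let
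$$\Pi_Q\varphi(z)=\int k_Q(z,z')\varphi(z')\,dz'$$
be the least squares polynomial approximation to $\varphi$ on $Q$, evaluated at any $z\in\mathbb R^m$. The kernel vanishes for $z'\notin Q$ and is symmetric on $Q\times Q$. By scaling,
$$|k_Q(z,z')|\le Cs^{-m}\big(1+\operatorname{dist}(z,Q)/s\big)^{\beta-1}.\tag{3.2}$$
Write $\Pi_s\varphi(z)=\Pi_{Q_s(z)}\varphi(z)$.

After discarding at most four observations, split the sample into five blocks $I_1,\dots,I_5$ of size $n/5$. The first three steps use only $I_1$. Ties are broken by a fixed measurable rule, and undefined quantities are set to zero.

**Step 1: a preliminary frontier.** Divide an $h$-cube $Q$ into $K^m$ equal subcubes, and call $Q$ *full* if each contains some $Z_i$. Let $3Q$ be the concentric cube of side $3h$. For full $Q$, let $\pi_Q$ maximize $\int_Q\pi$ among polynomials with $\pi(Z_i)\le R_i$ for all $Z_i\in3Q$. An $h$-cube is *active* if it is within distance $Kh$ of a full cube. On an active cube set $\hat g=\pi_Q+\delta$, where $Q$ is the full cube with the nearest center.

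**Step 2: a preliminary density.** Form the histogram of the $\xi_i$ with cubical bins of side $\epsilon$. On an active cube with center $z_0$, let $\hat f$ be the largest histogram value among the bins within distance $K^2\epsilon$ of $(z_0,\hat g(z_0))$.

**Step 3: the scores.** Let $\widehat{\mathcal C}$ be the convex hull of the observations in $I_1$. For $s\in\{\ell,H\}$, an $s$-cube $Q$ inside an active cube is *covered* if for every $z\in Q$ there is a point $(z,r)\in\widehat{\mathcal C}$ with $r\ge\hat g(z)+2s$. Let $G_s$ be the union of the covered $s$-cubes, so that $G_H\subset G_\ell$.

The *donor* $Q(z)$ of $z$ is $Q_\ell(z)$ if that cube is covered. Otherwise it is the nearest covered $\ell$-cube, provided there is one within distance $K\ell$. Let $\tilde g(z)$ be the value at $z$ of the polynomial that equals $\hat g$ on $Q(z)$. If $z$ has no donor, let $\tilde g(z)=\hat g(z)$. The score and its conditional bias are
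$$\tilde\theta(\xi)=\tilde g(z)/r,\qquad B=\int(\tilde\theta-\theta)\,dP.$$

**Step 4: the estimate of the bias.** Write $t=r-\hat g(z)$, and likewise $t'$ for a second point $\xi'=(z',r')$. Define the kernels
$$J_{s,u}(\xi,\xi')=\frac{k_{Q_s(z)}(z,z')\,1\{u\le t'-t\le2u\}}{u\,\hat f(z)},\qquad A_0(\xi,\xi')=\frac{k_{Q(z')}(z',z)}{r'},$$
$$A_1=1-J_{\ell,\tau_1}-1_{G_H}(z)\,(J_{H,\tau_0}-J_{H,\tau_1}),\qquad A_2=1_{G_H}(z)\,(1-J_{H,H}),$$
with $A_0=0$ when $z'$ has no donor. Put $A^{[j]}(\xi)=(5/n)\sum_{i\in I_j}A(\xi,\xi_i)$ and
$$\widehat B=\frac5n\sum_{i\in I_2}\frac{1\{Z_i\in G_\ell,\ R_i\le\hat g(Z_i)\}}{\hat f(Z_i)}\Big[A_0^{[3]}\Big(1+A_1^{[4]}+2A_1^{[4]}A_2^{[5]}-A_2^{[4]}A_2^{[5]}\Big)\Big](\xi_i).\tag{3.3}$$

To motivate (3.3), note that
$$B=\int(\tilde g-g)\,w\,dz,\qquad w(z)=\int r^{-1}f(z,r)1_{\mathcal D}(z,r)\,dr.\tag{3.4}$$
Thus $B$ is a weighted volume of the layer between the two frontiers. It could be estimated by giving weight $w/f$ to each observation in the layer. In (3.3), $A_0^{[3]}$ estimates $w$, and the factor in parentheses estimates $1+v+v^2\approx\hat f/f$, where $v=1-f/\hat f$. The kernel $A_1$ uses wide, shallow windows for the slowly varying part of $v$ and narrow, deeper windows for the rest.

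From here on, $c$ and $C$ are positive constants depending only on $p,q,\beta,M$, and $n$ is sufficiently large. The symbol $\lesssim$ denotes an inequality up to a factor $C(\log n)^C$. A subscript 1 on $E$ or VAR denotes conditioning on the block $I_1$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, there is an event determined by $I_1$, whose probability tends to one uniformly over $\mathcal P_\beta(M)$, on which*
$$\sup_{\mathcal D}|\tilde\theta-\theta|\le C\delta,\tag{3.5}$$
$$|E_1\widehat B-B|\lesssim h^{\alpha+\iota},\tag{3.6}$$
$$\mathrm{VAR}_1(\widehat B)\lesssim h^{2\alpha+2\iota}.\tag{3.7}$$

## 4 Asymptotic distribution of $\widehat\mu_n$ and inference on $\mu_\theta$

For a multiple $N\le n$ of 5, average $\tilde\theta(\xi_i)$ over the first $N/5$ members of $I_2$ and subtract $\widehat B$. Do this for each of the five cyclic relabelings of the blocks, and let $\widehat\mu_N$ be the mean of the five results. Let $\bar\theta_N$ be the mean of the true efficiencies of the same $N$ observations. Each observation receives a score in exactly one relabeling. Let $\widehat\sigma^2$ be the sample variance of these $n$ scores. Finally, set
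$$a=\frac{\alpha}{D-1+\beta}=\begin{cases}\min\{\frac12,\frac{11}{2d+4}\},&\beta=3,\\[2pt]\min\{\frac12,\frac4{d+1}\},&\beta=2,\end{cases}\qquad n_a=5\lfloor n^{2a}/5\rfloor.$$

**Theorem 4.1.** *For every $M$, the following hold uniformly over $\mathcal P_\beta(M)$.*

*(i) $\widehat\mu_n=\bar\theta_n+o_p(n^{-a})$ and $\widehat\sigma/\sigma_\theta\xrightarrow{p}1$.*

*(ii) If $d\le2\beta+3$, then $\sqrt n\,(\widehat\mu_n-\mu_\theta)/\widehat\sigma\xrightarrow{\mathcal L}N(0,1)$.*

*(iii) For every $d\ge2$, $n^a(\widehat\mu_{n_a}-\mu_\theta)/\widehat\sigma\xrightarrow{\mathcal L}N(0,1)$.*

**Proof.** Condition on $I_1$ and work on the event of Theorem 3.1. The average of $\tilde\theta-\theta$ over $N/5$ members of $I_2$ has mean $B$ and variance at most $C\delta^2/N$. Since $h^\alpha\le n^{-a}$, (3.6) and (3.7) give $\widehat B-B=o_p(n^{-a})$. Averaging over the relabelings yields
$$\widehat\mu_N-\bar\theta_N=o_p(n^{-a})+O_p(\delta N^{-1/2}).$$
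By (3.5), $\widehat\sigma^2$ differs from the sample variance of the true efficiencies by $O_p(\delta)$. The variable $\theta=g(Z)/R$ lies in $[M^{-2},1]$ and has a density bounded by $C$, so $\sigma_\theta\ge c$. This proves (i). For (ii) and (iii), apply the Berry–Esseen theorem to $\bar\theta_N$ with $N=n$ and $N=n_a$, noting that $a=1/2$ when $d\le2\beta+3$. ■

It follows that
$$\widehat\mu_{n_a}\pm\Phi^{-1}(1-\gamma/2)\,\widehat\sigma\,n^{-a}$$
has asymptotic coverage $1-\gamma$, uniformly over $\mathcal P_\beta(M)$. Here $\Phi$ is the standard normal distribution function. Averaging over a subsample, as in (iii), is the device of KSW.

The next theorem applies to arbitrary estimators $T_n$. Define
$$\rho=\frac{(\beta+1)(2d+3\beta-2)}{(d+\beta-1)(d+2\beta+2)}=\begin{cases}\dfrac{4(2d+7)}{(d+2)(d+8)},&\beta=3,\\[8pt]\dfrac{6(d+2)}{(d+1)(d+6)},&\beta=2.\end{cases}$$
For $d\ge2\beta+4$ we have $\rho\le1/2$, with equality only at $(\beta,d)=(3,10)$.

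**Theorem 4.2.** *Let $d\ge2\beta+4$.*

*(i) For every $L>0$ there is an $M$ such that*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P_\beta(M)}P\big(|T_n-\mu_\theta|\ge Ln^{-\rho}\big)\ge\tfrac13.$$

*(ii) If $(\beta,d)\ne(3,10)$, then for every sequence $T_n$ there is a single $P\in\bigcup_M\mathcal P_\beta(M)$ under which $\sqrt n(T_n-\mu_\theta)$ is not bounded in probability.*

*Both statements remain true if the technology is required to be convex, the support strictly convex and the density continuously differentiable.*

The proof is in Section 6.2. By the last sentence of the theorem, the VRS and FDH counterexamples satisfy all the corresponding assumptions of KSW.

**Corollary 4.1.** *There is a sequence of estimators $T_n$ such that, for every $M$,*
$$\sup_{P\in\mathcal P_\beta(M)}\ \sup_x\Big|P\big(\sqrt n(T_n-\mu_\theta)/\sigma_\theta\le x\big)-\Phi(x)\Big|\to0$$
*if and only if $d\le2\beta+3$. This means $p+q\le9$ under VRS, $p+q\le10$ under CRS and $p+q\le7$ in the FDH model.*

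**Proof.** Sufficiency follows from Theorem 4.1. For $d\ge2\beta+4$, use Theorem 4.2(i) with $L=1$. Since $\rho\le1/2$ and $\sigma_\theta\le1/2$, the worst-case probability that $\sqrt n|T_n-\mu_\theta|/\sigma_\theta\ge2$ has lower limit at least $1/3$. This exceeds $2\Phi(-2)$. ■

## 5 Extension to Second-Stage Regressions

Suppose that each firm also has a vector $U_i$ of covariates, and that the $(\xi_i,U_i)$ are independent and identically distributed. Let $\Sigma=E(UU^T)$, and let $\boldsymbol\phi=\Sigma^{-1}E(U\theta)$ be the coefficient of the linear projection of efficiency on $U$.

Define $\widehat\mu_n^U$ like $\widehat\mu_n$, with two changes. Replace $\tilde\theta(\xi_i)$ by $U_i\tilde\theta(\xi_i)$, and replace $A_0(\xi,\xi_i)$ by $U_iA_0(\xi,\xi_i)$. Put $\widehat{\boldsymbol\phi}=(n^{-1}\sum_iU_iU_i^T)^{-1}\widehat\mu_n^U$.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold with $d\le2\beta+3$. Suppose that $U$ is bounded, $\Sigma$ is nonsingular and $E(U\mid\xi)$ is Lipschitz on $\mathcal D$. Then*
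$$\sqrt n(\widehat{\boldsymbol\phi}-\boldsymbol\phi)\xrightarrow{\mathcal L}N\big(0,\ \Sigma^{-1}E[UU^T(\theta-U^T\boldsymbol\phi)^2]\,\Sigma^{-1}\big).$$

**Proof.** For a component $U^j$, the weight in (3.4) becomes $w_j=\int r^{-1}E(U^j\mid\xi)f1_{\mathcal D}\,dr$. The proof of Theorem 3.1 uses only the properties (6.3) of the weight and the bounds (6.4) on the kernels. These persist, since $|w_j|\le Cw$ and the integrand is bounded and Lipschitz on $\mathcal D$. The proof of Theorem 4.1 therefore gives $\widehat\mu_n^U=n^{-1}\sum_iU_i\theta(\xi_i)+o_p(n^{-1/2})$. So $\widehat{\boldsymbol\phi}$ is within $o_p(n^{-1/2})$ of the least squares estimator computed from the true efficiencies, which has the stated limit. ■

## 6 Mathematical Details

### 6.1 Proof of Theorem 3.1

"With high probability" means with probability tending to one uniformly over $\mathcal P_\beta(M)$.

By Assumptions 2.1 and 2.3(i), if $(z,r)\in\mathcal D$ then the segment from $(z,g(z))$ to $(z,r)$ lies in $\mathcal D$. Combining this with Assumptions 2.2 and 2.3(ii) gives the following fact.

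> **(S)** For $z\in\mathcal Z$ and $0<s\le c$, there is a cube $O$ of side $cs$, contained in the $s$-neighborhood of $z$, such that the slab $\{(z',r):z'\in O,\ 0\le r-g(z')\le cs\}$ lies in $\mathcal D$. On this slab $f\ge c$.

**Lemma 6.1.** *With high probability the following hold.*

*(i) Every $h$-cube meeting $\mathcal Z$ is active.*

*(ii) For each full cube $Q$, the polynomial $\pi_Q$ exists, and $|\pi_Q-g|+h|\nabla(\pi_Q-g)|\le\delta$ within distance $3Kh$ of $Q$.*

*(iii) On active cubes, $|\hat f(z)-f(z,\hat g(z))|\le CK^2\epsilon$ and $\hat f\ge c$.*

**Proof.** Let $\delta'=h^\beta K^{m+2}$. Take an $h/(4K)$-net of $\mathcal Z$ with polynomially many points. Apply (S) at each net point with $s=h/(5K)$, and cut the slab at height $\delta'$. The cut slab has probability at least $c(h/K)^m\delta'\ge cK^2/n$. A union bound shows that, with high probability,
$$\text{each }z\in\mathcal Z\text{ has an }i\in I_1\text{ with }|Z_i-z|<h/(2K)\text{ and }R_i\le g(Z_i)+\delta'.\tag{6.1}$$
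Every $h$-cube contained in $\mathcal Z$ is then full. By (S) there is such a cube within $Ch$ of each point of $\mathcal Z$, which proves (i).

Let $Q$ be full, and let $T$ be the Taylor polynomial of $g$ at its center. Then $|g-T|\le C_0h^\beta$ on $3Q$, so $T-C_0h^\beta$ is feasible in Step 1. Let $\pi$ be any feasible polynomial with at least as large an integral. Put $\varphi=\pi-T+C_0h^\beta$ and $\|\varphi\|=\sup_{3Q}|\varphi|$.

By fullness and (6.1), each point of $Q$ is within $2h/K$ of some $Z_i\in3Q$ with $\varphi(Z_i)\le C\delta'$. Equivalence of norms on polynomials gives $|\nabla\varphi|\le C\|\varphi\|/h$ on $3Q$. Hence $\varphi\le C\delta'+C\|\varphi\|/K$ on $Q$. Since $\int_Q\varphi\ge0$,
$$\|\varphi\|\le Ch^{-m}\int_Q|\varphi|\le2Ch^{-m}\int_Q\varphi_+\le C'\delta'+C'\|\varphi\|/K.$$
Thus $\|\varphi\|\le C\delta'$, and the maximum is attained. Within distance $3Kh$ of $Q$, the expression in (ii) is at most $CK^{\beta-1}\delta'+C(Kh)^\beta=o(\delta)$.

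For (iii), note that $n\epsilon^{d+2}\ge1$. By Bernstein's inequality and a union bound, with high probability every histogram value is within $K\epsilon$ of its mean. Let $\xi_0=(z_0,\hat g(z_0))$, where $z_0$ is the center of an active cube. Each bin used in Step 2 has mean at most $f(\xi_0)+CK^2\epsilon$. The point $\xi_0$ is within $CKh$ of a frontier point of $\mathcal D$. So $f(\xi_0)\ge1/M-o(1)$, and by Assumption 2.3(ii) one of the bins lies inside $\mathcal D$. The mean of that bin is at least $f(\xi_0)-CK^2\epsilon$. Finally, $f(z,\hat g(z))$ varies by $O(h)$ over the cube. ■

Since $K\ell\le h$, Lemma 6.1 gives (3.5). It also shows that $b=\hat g-g$ satisfies $0\le b\le2\delta$ and $|\nabla b|\le\delta/h$ on each active cube. If an $s$-cube $Q$ is covered, Assumption 2.3(i) therefore gives
$$\{z\in Q,\ -b(z)\le t\le2s\}\subset\mathcal D.\tag{6.2}$$

**Lemma 6.2.** *Let $\omega=\ell^{-m/2}/n$, and let $\bar w_s$ be the average of $w$ on each $s$-cube. With high probability, for $s\in\{\ell,H\}$,*
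$$\sup|w|\le C,\qquad\int|w-\bar w_s|\le Cs,\qquad\int_{G_s^c}|w|\le Cs,\qquad\int_{\{\text{no donor}\}}|w|\le C\omega/\ell.\tag{6.3}$$

**Proof.** The first bound is clear. Assumptions 2.2 and 2.3(iii) give $\int|w(z+z')-w(z)|\,dz\le C|z'|$, which implies the second.

For the others we use an entropy argument familiar from the study of random polytopes (see Brunel, 2018). By Bronshtein (1976), the nonempty compact convex subsets of a fixed ball in $\mathbb R^d$ have an $s$-net in Hausdorff distance with at most $\exp(Cs^{-(d-1)/2})$ members.

Take $s=\ell/2$ and enlarge every member by $\ell/2$. One enlarged member contains $\widehat{\mathcal C}$ and lies in its $\ell$-neighborhood. A fixed set whose complement has probability above $C'\omega$ contains all of $I_1$ with probability at most $\exp(-C'n\omega/5)$. For large $C'$, a union bound gives, with high probability,
$$P(\mathcal E)\le C'\omega,\qquad\mathcal E=\{\xi:\operatorname{dist}(\xi,\widehat{\mathcal C})>\ell\}.$$
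The tuning gives $\omega\le\ell$.

There is a constant $C_1\ge1$ such that the ball of radius $C_1s$ about $(z,r)\in\mathcal D$ contains $Q_s(z)\times[r,r+3s]$. If this ball lies in $\mathcal D\cap\widehat{\mathcal C}$, then $Q_s(z)$ is covered, because $2\delta\le s$. So a point of $\mathcal D$ with $z\notin G_s$ is in $\mathcal E$ or within $C_1s$ of $\partial\mathcal D\cup\partial\widehat{\mathcal C}$. By Assumption 2.3(iii) and convexity of $\widehat{\mathcal C}$, this has probability at most $Cs$. The third bound follows.

Now let $z\in\mathcal Z$ have no donor. Within distance $C\ell$ of $(z,g(z))$ there is a ball of radius $(C_1+3)\ell$ in $\mathcal D$. The concentric ball of radius $C_1\ell$ contains a point $\xi'\notin\widehat{\mathcal C}$, since otherwise $z$ would have a donor. Separate $\xi'$ from $\widehat{\mathcal C}$ by a hyperplane, and move $\xi'$ a distance $2\ell$ along the outward normal. The open ball of radius $\ell$ about the new point lies in $\mathcal D\cap\mathcal E$, and $f\ge c$ on it. Hence
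$$P(\xi\in\mathcal E,\ |Z-z|\le C\ell)\ge c\ell^d.$$
Integrating over all such $z$ shows that their Lebesgue measure is at most $C\ell^m\omega/\ell^d=C\omega/\ell$. ■

Fix a block $I_1$ for which both lemmas hold. On each active cube we use the coordinates $(z,t)$, which preserve volume. By (6.2), the observations counted in (3.3) are those in the layer
$$\mathcal A=\{z\in G_\ell,\ -b(z)\le t\le0\}\subset\mathcal D,\qquad P(\mathcal A)\le C\delta.$$
From (3.2) and the supports of the kernels, for $j=0,1,2$, $\xi\in\mathcal A$ and $\xi'\in\mathcal D$,
$$\int|A_j(\xi,\cdot)|\,dP\lesssim1,\qquad\int_{\mathcal A}|A_j(\cdot,\xi')|\,dP\lesssim1,\qquad|A_j(\xi,\xi')|\lesssim\Lambda_j,\tag{6.4}$$
where
$$\Lambda_0=\ell^{-m},\qquad\Lambda_1=(\ell^m\tau_1)^{-1}+(H^m\tau_0)^{-1},\qquad\Lambda_2=H^{-d}\le\Lambda_1.$$

**The weight.** Let $W(z)=\int A_0(\xi,\cdot)\,dP=\int k_{Q(z')}(z',z)w(z')\,dz'$. On $G_\ell$ we have $W=\Pi_\ell w+W'$, where $W'$ collects the contributions of $z'\notin G_\ell$. By (3.2) and (6.3), $\int|W'|\lesssim\ell$. The operator $\Pi_\ell$ is bounded on $L^1$ of each $\ell$-cube and fixes $\bar w_H$. Therefore
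$$|W|\lesssim1,\qquad\int_{G_\ell}|W-\bar w_H|\lesssim H,\qquad\int_{G_\ell\setminus G_H}|W|\lesssim H.\tag{6.5}$$

If $z$ has donor $Q$, then $\tilde g(z)=\Pi_Q\hat g(z)$, and so
$$\tilde g(z)-g(z)=\Pi_Qb(z)+(\Pi_Qg-g)(z).$$
Insert this into (3.4). The first term contributes $\int_{G_\ell}bW\,dz=\int_{\mathcal A}W\,dz\,dt$. The second term is $\lesssim\ell^\beta$ in absolute value, by Taylor's theorem and (3.2), and it has mean zero on each covered $\ell$-cube. By the second and third bounds in (6.3), its contributions on and off $G_\ell$ are both $\lesssim\ell^{\beta+1}$. Adding the points without a donor gives
$$\Big|B-\int_{\mathcal A}W\Big|\lesssim\ell^{\beta+1}+\delta\omega/\ell.\tag{6.6}$$

**The mean of $\widehat B$.** Define
$$v(z,t)=1-\frac{f(z,\hat g(z)+t)}{\hat f(z)},\qquad v_u(z,t)=\frac1u\int_u^{2u}v(z,t+u')\,du'.$$
Over each active cube $v$ is $C$-Lipschitz, and $|v|\lesssim\epsilon$ for $|t|\le2H$.

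Let $(z,t)\in\mathcal A$, let $Q_s(z)$ be covered, and let $\tau_0\le u\le s$. The oscillation of $b$ on $Q_s(z)$ is at most $C\delta H/h\le\tau_0$. So by (6.2) the window $Q_s(z)\times[t+u,t+2u]$ lies entirely in $\mathcal D$. Consequently $\int J_{s,u}(\xi,\cdot)\,dP=1-\Pi_sv_u(z,t)$, where $\Pi_s$ acts on $z$. On $\mathcal A$, the means of $A_1$ and $A_2$ are thus
$$V_1=\Pi_\ell v_{\tau_1}+1_{G_H}\Pi_H(v_{\tau_0}-v_{\tau_1}),\qquad V_2=1_{G_H}\Pi_Hv_H.$$
We have $|v-V_1|\le C\ell$ on $\mathcal A$, and $|v-V_2|\le CH$ on its part over $G_H$.

Independence of the blocks gives $E_1\widehat B=\int_{\mathcal A}W(1-v)(1+V_1+2V_1V_2-V_2^2)$. Using $1=v^3+(1-v)(1+v+v^2)$, we obtain
$$\int_{\mathcal A}W-E_1\widehat B=\int_{\mathcal A}W\Big[v^3+(1-v)(v-V_2)^2+(1-v)(1+2V_2)(v-V_1)\Big].\tag{6.7}$$
By (6.5), the first term contributes $\lesssim\delta\epsilon^3$ and the second $\lesssim\delta H^2+\delta\epsilon^2H$. Over $G_\ell\setminus G_H$, the third contributes $\lesssim\delta\ell H$.

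Over a covered $H$-cube with center $z_0$, replace $W(1-v)(1+2V_2)$ by the bounded constant $\bar w_H(1-v(z_0,0))(1+2v(z_0,0))$. The difference is at most $C(|W-\bar w_H|+H)$, so the total cost is again $\lesssim\delta\ell H$. It remains to integrate
$$v-V_1=(v-v_{\tau_0})+(\mathrm{Id}-\Pi_H)(v_{\tau_0}-v_{\tau_1})+(\mathrm{Id}-\Pi_\ell)v_{\tau_1}\tag{6.8}$$
over the layer above each such cube. The three terms are bounded by $C\tau_0$, $C\tau_1$ and $C\ell$. The first contributes $O(\delta\tau_0)$ in total.

For the other two, let $Q$ be a covered $s$-cube and let $b_0$ be the value of $b$ at its center. Suppose that $|\Gamma|\le\Gamma_0$, that $\Gamma$ is $C$-Lipschitz in $t$, and that $\Pi_Q\Gamma(\cdot,t)=0$ for all $t$. The integral of $\Gamma$ over $Q\times[-b_0,0]$ vanishes, so
$$\int_Q\int_{-b(z)}^0\Gamma\,dt\,dz=\int_Q(b(z)-b_0)\,\Gamma(z,-b_0)\,dz+O\big(s^m(\delta s/h)^2\big).$$
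On $Q$ the function $b-b_0$ is within $Cs^\beta$ of a polynomial, and polynomials are orthogonal to $\Gamma(\cdot,-b_0)$. The integral on the right is therefore $O(s^{m+\beta}\Gamma_0)$. Taking $s=H$ and $s=\ell$, the last two terms of (6.8) contribute $O(H^\beta\tau_1+\ell^{\beta+1}+(\delta H/h)^2)$ in total.

Combining these bounds with (6.6) and (3.1) gives
$$|E_1\widehat B-B|\lesssim\ell^{\beta+1}+\delta\tau_0+H^\beta\tau_1+\delta H^2+\delta\epsilon^3+\delta\omega/\ell.$$
With $\iota$ set to zero, the exponents of $h$ in these six terms are at least the following.

| | $\ell^{\beta+1}$ | $\delta\tau_0$ | $H^\beta\tau_1$ | $\delta H^2$ | $\delta\epsilon^3$ | $\delta\omega/\ell$ |
|---|---|---|---|---|---|---|
| $\beta=3$ | $11/2$ | $11/2$ | $11/2$ | $11/2$ | $6$ | $57/8$ |
| $\beta=2$ | $4$ | $4$ | $4$ | $30/7$ | $14/3$ | $14/3$ |

Restoring $\iota$ raises each of the first four by at least $\iota$ and lowers the last by less than $1/20$. This proves (3.6).

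**The variance of $\widehat B$.** Each of the four terms of (3.3) is a multiple of an average, over independent blocks, of a kernel
$$\mathcal K=\varphi(\xi^0)\prod_{i=1}^kA_{j_i}(\xi^0,\xi^i),\qquad k\le3,\quad\varphi=1_{\mathcal A}/\hat f.$$
By Hoeffding's orthogonal decomposition, the variance of this average is at most $\sum_S(5/n)^{|S|}E\mathcal K_S^2$. The sum runs over nonempty $S\subset\{0,\dots,k\}$, and $\mathcal K_S=E(\mathcal K\mid\xi^i,\ i\in S)$.

If $0\in S$, then (6.4) gives $E\mathcal K_S^2\lesssim\delta\prod_{i\in S\setminus\{0\}}\Lambda_{j_i}$. If $0\notin S$, choose $i_0\in S$. Apply the Cauchy–Schwarz inequality with the measure $\varphi(\xi^0)|A_{j_{i_0}}(\xi^0,\xi^{i_0})|\,dP(\xi^0)$, whose mass is $\lesssim1$. Integrating the result gives $E\mathcal K_S^2\lesssim\delta\prod_{i\in S\setminus\{i_0\}}\Lambda_{j_i}$. Since $\Lambda_2\le\Lambda_1$, we conclude that
$$\mathrm{VAR}_1(\widehat B)\lesssim\frac\delta n\prod_{j=0}^2\Big(1+\frac{\Lambda_j}n\Big).$$

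Let $D_0=D-2\beta-3\ge0$, and again set $\iota$ to zero for the moment. Using $d\le D$, the factors are bounded as follows, up to logarithms.

| | $\delta/n$ | $1+\Lambda_0/n$ | $1+\Lambda_1/n$ | $1+\Lambda_2/n$ |
|---|---|---|---|---|
| $\beta=3$ | $h^{14+D_0}$ | $h^{-3D_0/8}$ | $h^{-3D_0/8-7/4}$ | $h^{-(D_0+1)/4}$ |
| $\beta=2$ | $h^{10+D_0}$ | $h^{-D_0/3}$ | $h^{-D_0/3-12/7}$ | $h^{-D_0/7}$ |

The products are at most $h^{12}$ and $h^{58/7}$. Restoring $\iota$ lowers the exponent by at most $3D\iota=3/20$. In both cases it remains above $2\alpha+2\iota$, which proves (3.7). ■

### 6.2 Proof of Theorem 4.2

Auxiliary notation in this subsection is independent of that in Sections 3 and 6.1.

**A family of technologies.** Let $\mathbf e$ be the unit vector with entries $-d^{-1/2}$ for inputs and $d^{-1/2}$ for outputs. Take a closed unit ball $\mathcal B$ in the open positive orthant on which $\langle\mathbf e,\cdot\rangle<0$. Let $\mathcal B'$ be a translate of $\mathcal B$ in direction $\mathbf e$ such that $\mathcal D_0=\mathcal B\cap\mathcal B'$ is a very thin lens.

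On this lens the outward normals of $\mathcal B$ are close to $\mathbf e$, and those of $\mathcal B'$ are close to $-\mathbf e$. Contracting the inputs of a point of $\mathcal D_0$ therefore leads out through $\partial\mathcal B$, at a frontier point of the free disposal hull of $\mathcal B$. Let $g_0$ be the resulting smooth frontier function and put $t=r/g_0(z)-1$. Then $\mathcal D_0=\{z\in\mathcal Z,\ 0\le t\le\bar t(z)\}$. Fix a closed cube $Q_0$ in the interior of $\mathcal Z$ on which $\bar t\ge c$.

Call $(\gamma,F)$ *admissible* if $\gamma\ge0$ is supported in $Q_0$ with $\|\gamma\|_{C^\beta}\le c_0$, and $F\in C^1$ satisfies $1/2\le F\le3/2$. Let $P_{\gamma,F}$ be the normalization of the measure
$$d\Lambda=F(z,t)\,1\{z\in\mathcal Z,\ \gamma(z)\le t\le\bar t(z)\}\,dz\,dt.$$
For small $c_0$, replacing $g_0$ by $g_0(1+\gamma)$ is a $C^2$-small perturbation of $\partial\mathcal B$. It preserves strict convexity and the signs of the normals on the lens. Take the free disposal hull of the perturbed body as the technology. Then the technology is convex, the support is strictly convex, and
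$$\theta=\frac{1+\gamma(z)}{1+t}.$$
Moreover $P_{\gamma,F}\in\mathcal P_\beta(M)$, with $M$ depending only on the lens and on a bound for $\|F\|_{C^1}$.

Under CRS, use this law for the normalized data, and draw the first output independently from a fixed law. The technology is then the free disposal hull of the cone over the perturbed body. The condition $\langle\mathbf e,\cdot\rangle<0$ gives the first output a positive coefficient in the supporting hyperplanes, so the efficiencies are as stated.

**Lemma 6.3.** *Let $d\ge2\beta+4$, $0<L_1\le c_0$ and $L_2>0$. Take an admissible pair with $\gamma=0$ and $F=1$ over a cube $Q\subset Q_0$. For all large $n$ there is a family of admissible pairs with the following properties.*

*(i) Its members arise by adding smooth perturbations supported over the interior of $Q$. The perturbation of $\gamma$ has $C^\beta$ norm at most $L_1$, and that of $F$ has $C^1$ norm at most $L_2$. Both tend to zero in supremum norm, uniformly over the family.*

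*(ii) For every $T_n$, some member satisfies*
$$P_{\gamma,F}\Big(|T_n-\mu_\theta|\ge c\,L_2^{d/(d+2\beta+2)}n^{-\rho}\Big)\ge\tfrac13,$$
*where $c>0$ does not depend on $L_2$, $n$ or $T_n$.*

**Proof.** Constants may depend on $Q$ and $L_1$, but not on $L_2$. The frontier is perturbed on two scales. The fine perturbation changes $\mu_\theta$, and the coarse one hides the fine one.

*Construction.* For small constants $c_1,c_2,c_3$, define
$$h_0=n^{-1/(m+\beta)},\qquad L_2^2\,n^{2+\beta/(m+\beta)}h_1^{d+2\beta+2}=c_3,$$
$$\delta_0=c_1h_0^\beta,\qquad\delta_1=c_1h_1^\beta,\qquad\eta=c_2L_2h_1,\qquad\varepsilon=\delta_1/\delta_0.$$
Since $\beta\ge2$ and $d\ge2\beta+4$, we have $\delta_0=o(h_1)$, $nh_1^d\to0$ and $h_1=o(h_0)$. Also
$$\eta\delta_1=c\,L_2^{d/(d+2\beta+2)}n^{-\rho}.\tag{6.9}$$

Place $\asymp h_0^{-m}$ disjoint large cubes of side $h_0$ in $Q$. In the concentric half of each, place $J\asymp(h_0/h_1)^m$ disjoint small cubes of side $h_1$. By rescaling fixed smooth functions, choose:

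- $\phi$ with values in $[0,1]$, supported inside the large cube and equal to 1 on its concentric half;
- $\psi_k\not\equiv0$ with values in $[0,1]$, supported inside the $k$th small cube;
- $\chi_k$ with values in $[-1,1]$, supported inside the same cube, with $\int\chi_k=0$ and $\chi_k=1$ on the support of $\psi_k$.

Let $\varrho$ be a smooth nonincreasing function equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. Over each large cube put
$$\gamma=\delta_0u\phi+\delta_1\sum_k\sigma_k\psi_k,\qquad F=1+\eta\sum_ks_k\chi_k(z)\varrho(t/h_1),$$
with $u\in[0,1]$, $\sigma_k\in\{0,1\}$ and $s_k\in\{-1,1\}$. Property (i) holds when $c_1$ and $c_2$ are small.

We replace the sample by a Poisson process with intensity $\nu\Lambda$. Here $\nu=Cn$ is chosen so that the expected number of points is always at least $2n$. With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form a sample from $P_{\gamma,F}$. Put $\lambda=\nu\delta_1\int\psi_k$. Then
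$$\lambda\le Cnh_1^d\to0,\qquad J\lambda\le C\varepsilon.$$

Define two priors, indexed by $i=0,1$. Under both, the variables $u$ and the pairs $(\sigma_k,s_k)$ of all cubes are independent, and each $u$ has density $2u$. The pairs have law
$$\pi^i(\sigma,s)=S_i^{-1}\Big\{1+\frac i2(2\sigma-1)(s-\eta)\Big\}e^{-\lambda\sigma(1+\eta s)},$$
where $S_i=4+O(\lambda)$ is the normalizing constant. We will use the identity
$$(s-\eta)(1+\eta s)=s(1-\eta^2).\tag{6.10}$$
It gives $S_1-S_0=\frac12(1-\eta^2)\{\varphi(1+\eta)-\varphi(1-\eta)\}$, where $\varphi(x)=(e^{-\lambda x}-1)/x$. Since $\varphi'=O(\lambda^2)$ near 1,
$$\zeta:=S_1/S_0-1=O(\lambda^2\eta).$$

*Separation of the means.* Let $\Gamma=\int(\theta-\mu^*)\,d\Lambda$. The constant $\mu^*\in[0,1]$ is chosen so that the two prior means satisfy $E^0\Gamma+E^1\Gamma=0$.

When $\sigma_k=0$, the frontier $\gamma$ is constant over the $k$th small cube, and $\theta$ depends there on $t$ alone. Since $\int\chi_k=0$, the sign $s_k$ then has no effect on $\Gamma$. Changing $\sigma_k$ to 1 removes the sliver
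$$\mathcal S_k(u)=\{\delta_0u\le t<\delta_0u+\delta_1\psi_k(z)\},$$
which has volume $\lambda/\nu$ and on which $F=1+\eta s_k$. It also raises $\theta$ by $\delta_1\psi_k/(1+t)$ above the sliver. So $\Gamma$ changes by
$$(\lambda/\nu)\{-b_k(1+\eta s_k)+w_k+s_kw_k'\}.$$
Here $b_k,w_k,w_k'$ depend on the parameters only through $u$, with $|b_k|\le1$, $c\le w_k\le C$ and $|w_k'|\le\eta h_1$.

Now $\pi^1(1,s)-\pi^0(1,s)=e^{-\lambda}(s-\eta)/(2S_1)+O(\lambda\eta)$. By (6.10), the leading term involving $b_k$ cancels on summing over $s$. Each small cube therefore contributes $-\frac14\eta(\lambda/\nu)(w_k+o(1))$ to the difference of the means, uniformly in $u$. Summing over all small cubes gives $E^0\Gamma-E^1\Gamma\ge c\eta\delta_1$.

The large cubes contribute independently to $\Gamma$, each within a range of length $C\delta_0h_0^m$. So the prior variances are at most $C\delta_0^2h_0^m=o(1/n)$. This is $o(\eta^2\delta_1^2)$, because $\rho\le1/2$. The total mass of $\Lambda$ is bounded, and hence, with probability tending to one,
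$$\mu_\theta\ge\mu^*+c\eta\delta_1\ \text{ under prior 0},\qquad\mu_\theta\le\mu^*-c\eta\delta_1\ \text{ under prior 1}.\tag{6.11}$$

*Closeness of the mixtures.* Consider the points $(z_j,t_j)$ over one large cube. Take as reference law the Poisson process of intensity $\nu$ on $0\le t\le\bar t(z)$. The likelihood is
$$\exp\Big\{c_4u+\lambda\sum_k\sigma_k(1+\eta s_k)\Big\}\prod_jF(z_j,t_j)\,1\{t_j\ge\gamma(z_j)\},$$
where $c_4=\nu\delta_0\int\phi\le C$.

Let $\hat u$ be the largest $u\in[0,1]$ such that $t_j\ge\delta_0u\phi(z_j)$ for all $j$. Let $O_k(u)$ be the indicator that $\mathcal S_k(u)$ contains a point, and put $F_k^\pm=\prod_j\{1\pm\eta\chi_k(z_j)\varrho(t_j/h_1)\}$. Averaging over the pairs $(\sigma_k,s_k)$ gives the two likelihoods conditional on $u$:
$$p_u^0=e^{c_4u}1\{u\le\hat u\}\prod_k\frac{(2-O_k(u))(F_k^++F_k^-)}{S_0},\qquad(1+\zeta)^Jp_u^1=p_u^0\prod_k(1+\Delta_k),$$
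where
$$\Delta_k=-\frac{O_k(u)}2\Big(\frac{F_k^+-F_k^-}{F_k^++F_k^-}-\eta\Big).$$

Under $p_u^0$ the $\Delta_k$ are independent. Each has mean $\zeta$, because $(1+\Delta_k)/(1+\zeta)$ is the likelihood ratio for the $k$th small cube. The fraction inside the parentheses equals
$$\tanh\sum_j\operatorname{artanh}\{\eta\chi_k(z_j)\varrho(t_j/h_1)\},$$
and a point in the sliver contributes exactly $\operatorname{artanh}\eta$ to the sum. Hence $|\Delta_k|\le\eta\,O_k(u)(N_k-1)$, where $N_k$ counts the points over the small cube with $t\le h_1$. Bound $O_k(u)$ by the number of points in the sliver. Given the parameters, the counts inside and outside the sliver are independent Poisson variables with means $O(\lambda)$ and $O(nh_1^d)$. Therefore $E\Delta_k^2\le C\eta^2\lambda nh_1^d$, and by independence
$$E\Big(\prod_k(1+\Delta_k)-1\Big)^2\le C(J\eta^2\lambda nh_1^d+J^2\zeta^2)\le C\varepsilon\eta^2nh_1^d.\tag{6.12}$$

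Mixing over $u$ gains a further factor $\varepsilon$. Let $p^i=\int_0^12u\,p_u^i\,du$ and $\mathcal W=[\hat u-\varepsilon,\hat u]\cap[0,1]$. All the $O_k(u)$ vanish for $u<\hat u-\varepsilon$, so $(1+\zeta)^Jp_u^1=p_u^0$ outside $\mathcal W$. Also,
$$\int_{\mathcal W}2u\,p_u^0\,du\le C\varepsilon p^0/\hat u.$$
This is trivial if $\hat u<2\varepsilon$. Otherwise, the ratio of the left side to the integral over $[0,\hat u-\varepsilon]$ is at most $2e^{c_4}\hat u\varepsilon/(\hat u-\varepsilon)^2\le C\varepsilon/\hat u$. Since $u\le\hat u$ on $\mathcal W$, the Cauchy–Schwarz inequality now gives
$$\frac{\{(1+\zeta)^Jp^1-p^0\}^2}{p^0}\le C\varepsilon\int_0^1p_u^0\Big(\prod_k(1+\Delta_k)-1\Big)^2du.$$

Integrate this against the reference law and use (6.12). Removing the factor $(1+\zeta)^J$ costs at most $CJ^2\zeta^2\le C\varepsilon^2\lambda^2\eta^2$ in squared Hellinger distance. The squared Hellinger distance between $p^0$ and $p^1$ is thus at most $C\varepsilon^2\eta^2nh_1^d$.

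The processes over different large cubes are independent, and elsewhere the two mixtures agree. So the squared Hellinger distance between the full mixtures is at most
$$Ch_0^{-m}\varepsilon^2\eta^2nh_1^d\le Cc_3.$$
Choose $c_3$ so that their total variation distance is at most $1/10$. The test that compares $T_n$ with $\mu^*$ then errs with probability at least $9/20$ under one of the mixtures. Together with (6.9) and (6.11), this proves (ii). ■

**Completion of the proof.** Part (i) of Theorem 4.2 follows from Lemma 6.3 with $Q=Q_0$, starting from $(\gamma,F)=(0,1)$ and taking $L_2$ large.

For part (ii) we have $\rho<1/2$. Fix the sequence $T_n$ and disjoint cubes $Q_1,Q_2,\ldots\subset Q_0$, and start from $(0,1)$. At stage $j$, apply the lemma to the current pair on $Q_j$, with $L_1=L_2=c_02^{-j}$. For a sufficiently large $n_j>n_{j-1}$, where $n_0=1$, this yields a law $P_j$ with mean efficiency $\mu_j$ such that
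$$P_j\big(\sqrt{n_j}\,|T_{n_j}-\mu_j|\ge j+1\big)\ge\tfrac13.$$
By part (i) of the lemma, we may also require that $|\mu_j-\mu_{j-1}|$ and the total variation distance between $P_j$ and $P_{j-1}$ are at most $2^{-j}/(10n_{j-1})$.

The perturbations are summable in $C^\beta$ and $C^1$, respectively. They therefore define an admissible limit, with law $P$ and mean efficiency $\mu_\theta$. Samples of size $n_j$ from $P$ and $P_j$ are within $1/10$ in total variation, and $|\mu_\theta-\mu_j|\le1/n_j$. Hence
$$P\big(\sqrt{n_j}\,|T_{n_j}-\mu_\theta|\ge j\big)\ge\tfrac15\qquad\text{for every }j.\qquad■$$

## 7 Conclusions

Under Assumptions 2.1–2.3, the mean of the true efficiencies can be reproduced up to $o_p(n^{-1/2})$ with as many as nine inputs and outputs under VRS, ten under CRS and seven under free disposability alone. Beyond these numbers, no estimator obeys the known-frontier limit theorem uniformly over every class $\mathcal P_\beta(M)$. Valid confidence intervals still exist there, with length of order $n^{-a}$.

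Two questions remain open. First, above the threshold the best exponent is shown only to lie between $a$ and $\rho$. In particular, for $(\beta,d)=(3,10)$ a root-$n$ rate with a constant depending on $M$ is not excluded. Second, the tuning was chosen to make the proofs simple, and no simulations are reported. The logarithmic factors are large, so use at ordinary sample sizes will require a data-driven choice of the windows and of the shift $\delta$.
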